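# The Variance of Hadamard Encoding with Spare Columns under Item-Level Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract** Frequent itemset mining under local differential privacy (LDP) relies on frequency oracles for sets. The oracle IHFO of Zhao *et al.* publishes the transaction length $l$, reports on one row of a Hadamard matrix, and has variance of order $l^2/\varepsilon^2$ per user. We ask how much better an unbiased oracle with a one-row report and the same decoder can be. Let $d\le 0.9N$ items occupy columns of the Sylvester matrix of order $N$, and put $m=\ln N/\ln(N/d)$. For $\varepsilon\le4$ and $l\le\min\{d/2,N^{0.9}\}$, we prove that the optimal variance is $\Theta(l\min\{l,m\}/\varepsilon^2)$ whenever $l\le m$ or $l\ge(\log_2N)^{10}$. For the lengths in between, this formula is correct up to a factor $O(\log 2m)$. The sharp upper bound rests on a new inequality. On a random half of the columns of any Hadamard matrix, the known factor $\sqrt{\log N\log\log N}$ between the $L_1$ and $L_2$ norms drops to $\sqrt{\log N}$ once polylogarithmically many of the largest coefficients are left out of the $L_2$ norm.

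**Keywords** local differential privacy, frequency oracle, Hadamard encoding, lower bound, random sets of characters

## 1 Introduction

In frequent itemset mining (FIM) under LDP, each user holds a set of items and sends a randomized report to an untrusted aggregator. Mining protocols call a frequency oracle first on items and then on candidate itemsets [1, 2]. Their accuracy therefore depends on the variance of that oracle.

Zhao *et al.* [1] treat the length of a transaction as public, a model they call Item-Level LDP. Their oracle IHFO adds the Hadamard columns of a user's items and privatizes one entry of the sum. It is unbiased, its reports are short, and one fast transform decodes all frequencies. Its variance grows with the square of the length.

*Motivation and Challenges.* Oracles with other decoders have variance linear in the length [5]. We ask how much of this gap is forced by Hadamard decoding. The aggregator never reads the columns that carry no item, so a user may add any combination of these *spare columns* to flatten her encoding. Each extra bit in the row index doubles the number of columns.

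Finding the exact value of these columns is difficult. The best known comparison of $L_1$ and $L_2$ norms [10, 12] loses an iterated logarithm, and for random columns that loss is real [14]. A sharp answer needs a different inequality.

*Contribution.* Let there be $d$ items and $N=2^r$ columns, and put
$$m=\frac{\ln N}{\ln(N/d)}.$$
Thus $m$ is the length of the row index divided by the number of spare bits. Table 1 lists our bounds.

**Table 1.** Per-User Variance Times $\varepsilon^2$, up to Absolute Constants

| Length | IHFO [1] | Our lower bound | Our oracle |
|---|---|---|---|
| $l\le m$ | $l^2$ | $l^2$ | $l^2$ |
| $m<l<r^{10}$ | $l^2$ | $lm$ | $l\min\{l,m\ln 2m\}$ |
| $l\ge r^{10}$ | $l^2$ | $lm$ | $lm$ |

Note: The table concerns Hadamard oracles (Definition 2) on the Sylvester matrix, with $d\le0.9N$, $\varepsilon\le4$ and $l\le\min\{d/2,N^{0.9}\}$.

In the setting of Table 1, we obtain three results.

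- We prove a lower bound for every assignment of items to columns and every private unbiased randomizer. It holds at every transaction of the given length. In particular, IHFO is optimal up to a constant when $l\le m$.
- We give an oracle that matches this bound for $l\ge r^{10}$. With one spare bit, the optimal variance at these lengths is $\Theta(l\log d/\varepsilon^2)$.
- We prove that the iterated logarithm in the $L_1$–$L_2$ comparison is due only to the polylogarithmically many largest coefficients (Theorem 2). This is the main technical result, and it holds for every Hadamard matrix.

*Roadmap.* Section 2 covers earlier work and definitions. Section 3 describes the oracle, Section 4 proves the bounds, and Section 5 concludes.

## 2 Related Work and Preliminary

### 2.1 Related Work

Hadamard reports for users with one item appear in [3, 4]. For sets, the wheel mechanism [5] attains the optimal order $l/\varepsilon^2$ by hashing, and Zhou *et al.* [6] treat sparse vectors. Chen *et al.* [7] flatten vectors by Kashin's representation before sampling and perturbing them. Our question fixes the decoder to that of [1], so these results do not answer it.

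Using spare coefficients to lower the peak of a signal is known in communications as tone reservation. Boche and Farrell [8] relate it by duality to the equivalence of the $L_1$ and $L_2$ norms on the information-bearing functions. Our encoder applies this idea.

That equivalence has a long history. Bourgain [9] obtained a constant factor for $N^{1-c}$ members of a bounded orthonormal system of size $N$. Talagrand [10] obtained $\sqrt{\log N\log\log N}$ for a small fixed proportion. Guédon *et al.* [11] treated all proportions with a larger power of $\log\log N$. They also present Bourgain's lower bound $\sqrt{\log N}$ for the Walsh system, which finds one affine subspace in every dense set. Lemma 2 adapts that argument to many parallel subspaces.

The closest result is that of Burstein, Iosevich and Krause [12]. They reach $\sqrt{\log N\log\log N}$ for every fixed proportion and do not decide whether the iterated logarithm is necessary. For random Walsh characters it cannot be dropped from the full inequality: a random half of $\mathbb F_2^r$ typically contains the nonzero points of a subspace of size of order $r\log r$ [14]. Theorem 2 removes it for all but the largest coefficients.

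Our proof borrows several tools. Relative-entropy descent on Fourier coefficients follows Lee [15], and entropic and hierarchical compression arguments for subsampling appear in [12, 13]. We also use Maurey's empirical method [16] and the bounded complex products of Salem and Zygmund [17]. Treating a weight separately from the function it multiplies recalls the decoupling in [9].

### 2.2 Definition

Let $H$ be a Hadamard matrix of order $N$, that is, a $\pm1$ matrix with orthogonal columns. We view column $v$ as the function $\chi_v(x)=H[x,v]$ of the row $x$. Norms and inner products use the uniform probability on rows, so the $\chi_v$ form an orthonormal basis. In the *Sylvester* matrix, $x,v\in\mathbb F_2^r$ and $\chi_v(x)=(-1)^{x\cdot v}$.

Throughout, $2\le d\le0.9N$, so $1\le m\le7r$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Table 2.** Notations

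| Notation | Definition |
|---|---|
| $r$, $\beta$, $m$ | $\lceil\log_2N\rceil$, $\ln(N/d)$, $(\ln N)/\beta$ |
| $\Lambda$ | The $d$ columns that carry items, identified with the items |
| $X_\Lambda$ | Real span of $\{\chi_v:v\in\Lambda\}$ |
| $\hat f(v)$ | $\langle f,\chi_v\rangle$ |
| $\lVert f\rVert_A$ | $\sum_v\lvert\hat f(v)\rvert$ |
| $P_Yf$ | $\sum_{v\in Y}\hat f(v)\chi_v$ |

**Definition 1** (Item-Level $\varepsilon$-LDP [1]). *A user publishes the length of her transaction together with a randomized message. For any two transactions, the probabilities of any set of messages differ by a factor of at most $e^\varepsilon$.*

**Definition 2** (Hadamard Oracle). *A Hadamard oracle consists of a set $\Lambda$ and a randomizer that maps each nonempty $T\subseteq\Lambda$ to a row $x$ and a real number $y$. The aggregator adds $y\chi_v(x)$ to the count of each item $v$. We require:*

1. *Unbiasedness: $\mathbb E_T[y\chi_v(x)]=\mathbf 1[v\in T]$ for all $v\in\Lambda$.*
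2. *Privacy: if $|T|=|T'|$, the laws of $(x,y)$ under $T$ and $T'$ are within a factor $e^\varepsilon$ on every event.*

Condition 2 follows from Definition 1 whenever $(x,y)$ is computed from the message and the length. A user contributes variance $\mathbb E_Ty^2-\mathbf 1[v\in T]$ to item $v$, and these contributions add over independent users. We call $\mathbb E_Ty^2$ the *variance at $T$*.

Let $V_\varepsilon(N,d,l)$ be the infimum of $\max_{|T|=l}\mathbb E_Ty^2$ over all Hadamard oracles on the Sylvester matrix.

### 2.3 Competitor

IHFO adds a dummy item with probability $1/2$, which gives a padded length $l'\in\{l,l+1\}$. It samples a uniform row and produces a private sign $z$. The aggregator uses $y=\gamma l'z$, where
$$\gamma=\frac{e^\varepsilon+1}{e^\varepsilon-1}.$$
The dummy coin is independent of the transaction, so IHFO is a Hadamard oracle. Its variance lies between $\gamma^2l^2$ and $\gamma^2(l+1)^2$, however many columns are spare.

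## 3 Method

The spare-column Hadamard frequency oracle (SHFO) draws $\Lambda$ once, uniformly among the $d$-sets of columns, and publishes it. Unbiasedness and variance always refer to this fixed $\Lambda$.

*Encoding.* A user with transaction $T$ of length $l$ solves the linear program
$$\text{minimize }\|b\|_\infty\quad\text{subject to }\hat b(v)=\mathbf 1[v\in T]\ \text{ for all }v\in\Lambda. \tag{1}$$
Let $b_T$ be a solution, and let $S_l=\max_{|T|=l}\|b_T\|_\infty$. Any public upper bound may be used in place of $S_l$.

*Perturbation.* The user samples a uniform row $x$ and a sign $z$ with
$$\mathbb P[z=1\mid x]=\frac12+\frac{b_T(x)}{2\gamma S_l}.$$
She sends $(l,x,z)$.

*Decoding.* The aggregator adds $y=\gamma S_lz$ to entry $x$ of a vector. After all reports have arrived, it multiplies this vector by $H^{\mathrm T}$ and reads the coordinates in $\Lambda$.

## 4 Analysis

### 4.1 Privacy Guarantee

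**Lemma 1.** *For every $\Lambda$, SHFO satisfies Item-Level $\varepsilon$-LDP and is a Hadamard oracle with variance $\gamma^2S_l^2$. Moreover,*
$$S_l=\max\Big\{\sum_{v\in T}\hat f(v):\ T\subseteq\Lambda,\ |T|=l,\ f\in X_\Lambda,\ \|f\|_1=1\Big\}. \tag{2}$$

*Proof.* The row is independent of $T$, and each sign has conditional probability between $1/(e^\varepsilon+1)$ and $e^\varepsilon/(e^\varepsilon+1)$. This proves privacy. Since $\mathbb E[y\mid x]=b_T(x)$, the constraints in (1) give unbiasedness. Also $y^2=\gamma^2S_l^2$.

The feasible points of (1) represent exactly the extensions of the functional $f\mapsto\sum_{v\in T}\hat f(v)$ from $X_\Lambda$ to $L_1$. The Hahn–Banach theorem gives (2). □

### 4.2 Accuracy Analysis

#### 4.2.1 Lower Bound

In this part, $H$ is the Sylvester matrix and $1\le l\le\min\{d/2,N^{0.9}\}$.

**Lemma 2.** *Every $d$-set $\Lambda$ contains a set $L$ with $l/2\le|L|\le l$ that is a union of cosets of one subspace of size $q\ge\min\{l,m\}/320$.*

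*Proof.* Let $q$ be the largest power of two not exceeding $\max\{1,\min\{l,m/160\}\}$. The case $q=1$ is trivial. Otherwise put $\delta=d/N$. Since $\delta\le0.9$, we have $\ln(2/\delta)\le8\beta$, and so $(\delta/2)^q\ge N^{-0.05}$.

For $2^i\le q$ we construct a subspace $G_i$ of size $2^i$ and a union $\Lambda_i\subseteq\Lambda$ of its cosets with
$$|\Lambda_i|\ge2N(\delta/2)^{2^i}.$$
The right side is at least $2l$, hence at least $2q$. Start with $G_0=\{0\}$ and $\Lambda_0=\Lambda$. Given stage $i$,
$$\sum_{h\notin G_i}|\Lambda_i\cap(\Lambda_i+h)|=|\Lambda_i|^2-2^i|\Lambda_i|\ge|\Lambda_i|^2/2 .$$
Choose $h\notin G_i$ whose term is at least $|\Lambda_i|^2/(2N)$. Put $G_{i+1}=G_i+\{0,h\}$ and $\Lambda_{i+1}=\Lambda_i\cap(\Lambda_i+h)$. At the last stage, take $\lfloor l/q\rfloor$ cosets. □

**Theorem 1** (Lower Bound). *Let $\varepsilon>0$ and $1\le l\le\min\{d/2,N^{0.9}\}$. For every Hadamard oracle on the Sylvester matrix and every transaction $T$ of length $l$,*
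$$\mathbb E_Ty^2\ge\frac{l\min\{l,m\}}{640\,(e^\varepsilon-1)^2}.$$

*Proof.* Take $L$ and $q$ from Lemma 2, and put $f=\sum_{v\in L}\chi_v$. This function vanishes outside the annihilator of the subspace, which has density $1/q$. Since $\|f\|_2^2=|L|$, Cauchy–Schwarz gives $\|f\|_1\le\sqrt{|L|/q}$.

For a row $a$, let $T_a^{\pm}$ be $\{v\in L:\chi_v(a)=\pm1\}$, padded to length $l$ with items outside $L$. This is possible because $d\ge2l$. Since $f(x+a)=\sum_{v\in L}\chi_v(a)\chi_v(x)$, unbiasedness gives
$$\mathbb E_{T_a^+}[yf(x+a)]-\mathbb E_{T_a^-}[yf(x+a)]=|L|.$$

We compare densities as in [19]. Let $p^\pm$ be the densities of these two laws with respect to the law under $T$. Almost surely, $p^+$, $p^-$ and $1$ are pairwise within a factor $e^\varepsilon$. Hence $|p^+-p^-|\le e^\varepsilon-1$, and
$$|L|\le(e^\varepsilon-1)\,\mathbb E_T\big[|y|\,|f(x+a)|\big].$$
Averaging over $a$ gives $|L|\le(e^\varepsilon-1)\|f\|_1\mathbb E_T|y|$. Therefore $\mathbb E_Ty^2\ge q|L|/(e^\varepsilon-1)^2$. □

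#### 4.2.2 Energy on Sets with Short Descriptions

From here until Theorem 3, $H$ is any Hadamard matrix. For $n\ge1$, let $\mathcal H_n$ consist of the functions of the following two forms:

- $\sin\big(\sum_{k=1}^nc_k\chi_{v_k}\big)$, where each $c_k\in[-1,1]$ is a multiple of $N^{-3}$;
- $\big(1-\operatorname{Re}\prod_{k=1}^{n_1}(1+\mathrm iZ_k/\sqrt{n_1})\big)\sum_{k=1}^{n_2}Z'_k$, where $n_1,n_2\ge1$, $n_1+n_2=n$, and each $Z_k,Z_k'$ is $0$ or a signed column.

The *complexity* $\kappa(Y)$ of a set of columns is the least $n$ such that $Y=\{v:|\hat h(v)|\ge\tau\}$ for some $h\in\mathcal H_n$ and $\tau\ge0$. It is infinite if there is no such $n$. The empty set and the full set have complexity $1$.

Each $h$ defines at most $N+1$ sets, so at most $N^{Cn}$ sets have complexity $n$. Thus, for an absolute constant $C_1$,
$$\sum_Ye^{-C_1r\kappa(Y)}\le1. \tag{3}$$

For $f$ with $\|f\|_1=1$ and $0\le j<r$, define the levels
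$$L_j=\{v:2^{-j-1}<|\hat f(v)|\le2^{-j}\},\qquad f_j=P_{L_j}f.$$
The coefficients in no level have squared sum at most $N4^{-r}\le1$.

**Lemma 3.** *With probability at least $1-1/N$, a uniform $d$-set $\Lambda$ has the following property. For all $f\in X_\Lambda$ with $\|f\|_1=1$, all $0\le j_0<r$, and all sets $Y_{j_0},\dots,Y_{r-1}$,*
$$\sum_j\|P_{Y_j}f_j\|_2^2\le Cm\Big(\sum_j4^{-j}\kappa(Y_j)+\frac{\ln(2\|f\|_2^2)}{r}\ln\Big(2+\sum_j4^{-j}|Y_j|\Big)\Big), \tag{4}$$
*where the sums run over $j_0\le j<r$.*

We call such a set $\Lambda$ *good*. The sets $Y_j$ in (4) may depend on both $f$ and $\Lambda$.

*Proof.* On pairs $(x,\sigma)$ with $\sigma=\pm1$, define the probability $\mu(x,\sigma)=\max\{\sigma f(x),0\}/N$. Put $\psi_v=\sigma\chi_v(x)$, so that $\mathbb E_\mu\psi_v=\hat f(v)$. By Jensen's inequality, the relative entropy of $\mu$ from the uniform law is
$$\mathbb E_\mu\ln(2|f|)\le\ln(2\|f\|_2^2).$$

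Start with the uniform law $\nu$ and run stages $j=j_0,\dots,r-1$, with $t_j=2^{-j-2}$. In stage $j$, as long as some $\psi\in\{\pm\psi_v:v\in Y_j\}$ has $\mathbb E_\mu\psi-\mathbb E_\nu\psi>t_j$, multiply $\nu$ by $e^{t_j\psi}$ and normalize. By Hoeffding's lemma, this lowers $\mathrm{KL}(\mu\|\nu)$ by
$$t_j\mathbb E_\mu\psi-\ln\mathbb E_\nu e^{t_j\psi}\ge t_j^2/2.$$
If stage $j$ makes $p_j$ updates, it follows that
$$\sum_j4^{-j}p_j\le32\ln(2\|f\|_2^2). \tag{5}$$
At the end of stage $j$, let $Q_j=\{v\in Y_j:|\mathbb E_\nu\psi_v|>t_j\}$. The stopping rule gives
$$L_j\cap Y_j\subseteq Q_j\subseteq\{v:\hat f(v)\ne0\}\subseteq\Lambda .$$

The set $Q_j$ is determined by a *record*. The record lists $j_0$, $j$, the sets $Y_{j_0},\dots,Y_j$, and the number of times each $\pm\psi_v$ was used in each stage. For an integer $2\le K\le4N$, give a record the cost
$$\sum_{k=j_0}^{j}\big(C_1r\kappa(Y_k)+p_k\ln K+4|Y_k|/K\big).$$
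For fixed $Y_k$, the sum of $K^{-p_k}$ over all vectors of update counts is $(1-1/K)^{-2|Y_k|}\le e^{4|Y_k|/K}$. By (3), the numbers $e^{-\text{cost}}$ therefore sum to at most $1$ for each of the at most $N^5$ triples $(j_0,j,K)$.

The family of possible records does not depend on $\Lambda$. A fixed set $Q$ lies in $\Lambda$ with probability at most $e^{-\beta|Q|}$. By a union bound, with probability at least $1-1/N$, every record whose set lies in $\Lambda$ satisfies, for every $K$,
$$\beta|Q_j|\le\text{cost}+6\ln N .$$

Take $K=2+\lceil\sum_j4^{-j}|Y_j|\rceil$. The left side of (4) is at most $\sum_j4^{-j}|Q_j|$. After exchanging the order of summation, this is at most
$$\frac C\beta\sum_k4^{-k}\big(r\kappa(Y_k)+p_k\ln K+|Y_k|/K\big).$$
Now use (5) and $r/\beta\le Cm$. □

**Corollary 1.** *If $\Lambda$ is good, then $\|f\|_2^2\le C_0m\ln(2m)\|f\|_1^2$ for all $f\in X_\Lambda$, with an absolute constant $C_0$.*

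*Proof.* Let $\|f\|_1=1$. Take $j_0=0$ and let every $Y_j$ be the full set. Then (4) gives $\|f\|_2^2\le1+Cm\ln(2\|f\|_2^2)$, which implies the claim. □

For $d$ proportional to $N$, Corollary 1 is the known bound [10, 12]. What we need from Lemma 3 is that its last term becomes negligible when $|Y_j|$ is at most $4^j$ times a power of $r$.

#### 4.2.3 Removing the Iterated Logarithm

**Theorem 2.** *Let $H$ be any Hadamard matrix of order $N$, and let $d\le0.9N$. If $\Lambda$ is good, which a uniform $d$-set is with probability at least $1-1/N$, then every $f\in X_\Lambda$ satisfies*
$$\sum_{v:\ |\hat f(v)|\le r^{-4}\|f\|_1}\hat f(v)^2\le Cm\,\|f\|_1^2 .$$
*At most $Cr^{10}$ coefficients are omitted from this sum.*

The proof adds the levels of $f$ one at a time and follows the mean of $1-\cos\lambda f$. Each level raises this mean in proportion to its energy, unless it correlates with a nonlinear function of the levels added so far. Such a correlation lets us place part of the level in a moderately sized set of low complexity, and Lemma 3 limits the energy in those sets.

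*Proof.* The count of omitted coefficients follows from Corollary 1. So does the whole theorem for bounded $r$. Below, $M\ge\max\{10,2C_0\}$ is an absolute constant fixed in Step 4, and $r$ is large in terms of $M$. The constants $c,C$ in Steps 1–4 do not depend on $M$.

*Step 1: Setup.* Let $\|f\|_1=1$, and put
$$a_j=\|f_j\|_2,\qquad s_j=\sum_{k<j}f_k,\qquad U_j=\sum_{j\le k<r}a_k^2,$$
with $f_k=0$ for $k<0$. The definition of the levels gives
$$\|f_j\|_A\le2^{j+1}a_j^2. \tag{6}$$
Let $J=\lfloor4\log_2r\rfloor$. It suffices to prove $U_J\le Mm$, so suppose that $U_J>Mm$.

Choose $j_0\in\{0,\dots,J\}$ maximizing $2^{j/8}U_j$. Set $U=U_{j_0}$ and $\lambda=10/U$. Corollary 1 gives $\|f\|_2^2\le2C_0m\ln r$, and hence
$$U>Mm,\qquad\|f\|_2^2\le\min\{U\ln r,\ Cr\ln r\},\qquad\frac{c}{r\ln r}\le\lambda\le1. \tag{7}$$
Maximality gives $2^{(J-j_0)/8}\le U/U_J\le\ln r$. It also controls the earlier levels, so
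$$2^{j_0}\ge r^3,\qquad U_{j_0-g}\le2^{g/8}U\quad\text{for all }g\ge0. \tag{8}$$
All sums over $j$ below run over $j_0\le j<r$.

Let $\Phi(h)=\|1-\cos\lambda h\|_1$. Elementary inequalities for the cosine give
$$\Phi(h)\le\lambda\|h\|_1,\qquad\Phi(h)\le\lambda^2\|h\|_2^2/2,\qquad\Phi(h+h')\le2\Phi(h)+2\Phi(h').$$
Since $\|s_r\|_1\le2$, we have $\Phi(s_r)\le2\lambda$. Therefore
$$2\ge\frac{\Phi(s_r)-\Phi(s_{j_0})}{\lambda}=\sum_j\int_0^1\big\langle f_j,\sin\lambda(s_j+\theta f_j)\big\rangle\,d\theta. \tag{9}$$

Put $D=\lceil2\log_2r\rceil\le j_0$ and $\omega_{k,\theta}=1-\cos\lambda(s_k+\theta f_k)$. Differentiating the sine along the same path gives
$$\sin\lambda(s_j+\theta f_j)=\sin\lambda s_{j-D}+\lambda\sum_{g=1}^D\int_0^1(1-\omega_{j-g,\theta'})f_{j-g}\,d\theta'+\lambda\int_0^\theta(1-\omega_{j,\theta'})f_j\,d\theta'.$$
Define
$$R=\sum_j\langle f_j,\sin\lambda s_{j-D}\rangle,\qquad B_g(\theta)=\sum_j\langle f_j,\omega_{j-g,\theta}f_{j-g}\rangle.$$
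Distinct levels are orthogonal, and $\lambda U/2=5$. Substitution into (9) gives
$$2\ge5-|R|-\frac{10}U\sum_{g=0}^D\ \sup_{0\le\theta\le1}|B_g(\theta)|. \tag{10}$$

*Step 2: Distant levels.* We show that
$$|R|\le Cr^{-1/4}(\ln r)^{3/2}. \tag{11}$$

Let $h_j=\sin\lambda s_{j-D}$. The function $s_{j-D}$ has at most $4^{j-D}\|f\|_2^2$ nonzero coefficients. Round those of $\lambda s_{j-D}$ to multiples of $N^{-3}$ and take the sine. This gives $\tilde h_j$ with
$$\|h_j-\tilde h_j\|_\infty\le N^{-2}\le2^{-j}r^{-2}.$$
Let $Y_j=\{v:|\langle\tilde h_j,\chi_v\rangle|\ge2^{-j}r^{-2}\}$. Then $|Y_j|\le4^jr^4$ by Parseval, and $\kappa(Y_j)\le1+4^{j-D}\|f\|_2^2$. By (7) and (8), $\sum_j4^{-j}\kappa(Y_j)\le1/r$. Lemma 3 gives
$$\sum_j\|P_{Y_j}f_j\|_2^2\le CU(\ln r)^2/r. \tag{12}$$
Outside $Y_j$ we have $|\hat h_j(v)|\le2^{1-j}r^{-2}$. By (6), these coordinates contribute at most $4U/r^2\le C(\ln r)/r$ to $|R|$.

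For the other coordinates we use a Rademacher–Menshov grouping. Group the indices $j$ by the value of $\lfloor\sqrt r\,\|s_{j-D}\|_2^2/\|f\|_2^2\rfloor$. There are at most $\sqrt r+1$ groups. Within one group,
$$\|h_j-h_{j'}\|_2^2\le\lambda^2\|s_{j-D}-s_{j'-D}\|_2^2\le\lambda^2\|f\|_2^2/\sqrt r.$$
Also $\|h_j\|_2\le\lambda\|f\|_2$. Compare each $h_j$ with one representative of its group. Since the $L_j$ are disjoint,
$$\sum_j\|P_{L_j}h_j\|_2^2\le\big(2(\sqrt r+1)+2\sqrt r\big)\lambda^2\|f\|_2^2\le\frac{C\sqrt r\ln r}U.$$
Cauchy–Schwarz with (12) proves (11).

*Step 3: Nearby levels.* Fix $0\le g\le D$ and $\theta\in[0,1]$. We show that
$$|B_g(\theta)|\le CU\big(M^{-1/3}2^{-3g/16}+r^{-1/3}\big). \tag{13}$$
Put
$$\eta=M^{-1/3}2^{-g/4}\in[1/r,1],\qquad\zeta=16\lambda2^{g/8},\qquad\tau_j=\eta2^{-j}.$$
Write $\phi_j=s_{j-g}+\theta f_{j-g}$ and $\omega_j=1-\cos\lambda\phi_j$. By (8),
$$\|\omega_j\|_1\le2\Phi(s_r)+\lambda^2\|s_r-\phi_j\|_2^2\le14\lambda2^{g/8}. \tag{14}$$

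*(a) A first sample replaces the weight.* For each $j$, let
$$n_1=n_1(j)=\lceil\lambda^2\|\phi_j\|_A^2/\eta\rceil+r^5.$$
Draw $Z_1,\dots,Z_{n_1}$ independently. Each equals $\operatorname{sgn}(\hat\phi_j(u))\chi_u$ with probability $\lambda|\hat\phi_j(u)|/\sqrt{n_1}$, and equals $0$ otherwise. These probabilities sum to at most $\sqrt\eta$, and each is at most $\lambda/\sqrt{n_1}$. Set
$$W=\prod_{k=1}^{n_1}\big(1+\mathrm iZ_k/\sqrt{n_1}\big),\qquad w_j=1-\operatorname{Re}W.$$
Then $|W|\le\sqrt e$, $|w_j|\le3$, and $\mathbb EW=(1+\mathrm i\lambda\phi_j/n_1)^{n_1}$.

We have $|1+\mathrm it-e^{\mathrm it}|\le t^2/2$ and $\lambda^2\phi_j^2\le\eta n_1$. Telescoping the difference of the two powers gives $|\mathbb EW-e^{\mathrm i\lambda\phi_j}|\le\lambda^2\phi_j^2/n_1$ pointwise. Hence
$$\|\mathbb Ew_j-\omega_j\|_\infty\le\eta,\qquad\|\mathbb Ew_j-\omega_j\|_1\le\lambda^2\|f\|_2^2/r^5\le\lambda. \tag{15}$$

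Fix columns $u,v$, and consider the Doob martingale of $\langle w_j\chi_u,\chi_v\rangle$. Its $k$-th increment is $n_1^{-1/2}\langle Z_k-\mathbb EZ_k,\xi_k\rangle$, where
$$\xi_k=\chi_u\chi_v\operatorname{Im}\Big[(1+\mathrm i\lambda\phi_j/n_1)^{n_1-k}\prod_{k'<k}\big(1+\mathrm iZ_{k'}/\sqrt{n_1}\big)\Big].$$
Since $|\xi_k|\le2$, the increments have absolute value at most $4/\sqrt{n_1}$. By Parseval, each conditional variance is at most $n_1^{-1}(\lambda/\sqrt{n_1})\|\xi_k\|_2^2$. Their sum is at most $4\lambda/\sqrt{n_1}$.

Freedman's inequality [18] applies to a martingale with increments bounded by $b$ and total conditional variance at most $\sigma^2$. It bounds the probability of a deviation of at least $a$ by $2\exp(-a^2/(2\sigma^2+2ab))$. For $a=\lambda$, our bound is
$$2\exp(-\lambda\sqrt{n_1}/16)\le2\exp(-cr^{3/2}/\ln r).$$
There are at most $rN^2$ triples $(j,u,v)$. By (14) and (15), with probability at least $1-\eta$,
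$$|\langle w_j\chi_u,\chi_v\rangle|\le\zeta\quad\text{for all }j,u,v. \tag{16}$$

Let $\tilde B=\sum_j\langle f_j,w_jf_{j-g}\rangle$. By (8), $\sum_ja_ja_{j-g}\le2^{g/16}U$. Thus $|\tilde B|\le3\cdot2^{g/16}U$ always, and $|\mathbb E\tilde B-B_g(\theta)|\le\eta2^{g/16}U$ by (15). Some outcome therefore satisfies both (16) and
$$|B_g(\theta)|\le|\tilde B|+4\eta2^{g/16}U.$$
Fix that outcome, and define
$$\Gamma_j=\{v:|\langle w_jf_{j-g},\chi_v\rangle|\ge\tau_j\},\qquad\Pi=\sum_j\|P_{\Gamma_j}f_j\|_2^2 .$$
Use (6) outside $\Gamma_j$ and Cauchy–Schwarz inside. This gives
$$|B_g(\theta)|\le6\eta2^{g/16}U+3\cdot2^{g/16}\sqrt{\Pi U}. \tag{17}$$

*(b) A second sample locates $\Gamma_j$.* If $f_{j-g}=0$, then $\Gamma_j$ is empty and we set $Y_j=\emptyset$. Otherwise let
$$n_2=n_2(j)=\lceil\zeta\|f_{j-g}\|_A/\tau_j\rceil.$$
Draw $Z_1',\dots,Z_{n_2}'$ independently, each equal to $\operatorname{sgn}(\hat f_{j-g}(u))\chi_u$ with probability $|\hat f_{j-g}(u)|/\|f_{j-g}\|_A$. Put
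$$F_j=\frac{\|f_{j-g}\|_A}{n_2}\sum_kZ_k',\qquad Y_j=\{v:|\langle w_jF_j,\chi_v\rangle|\ge\tau_j/2\}.$$
Then $\mathbb EF_j=f_{j-g}$ and $\kappa(Y_j)\le n_1+n_2$.

For $v\in\Gamma_j$, let $X=\langle w_jF_j,\chi_v\rangle$. By (16), $X$ is a sum of independent terms of absolute value at most $\tau_j$. Also $|\mathbb EX|\ge\tau_j$. Hence
$$\mathbb E(X-\mathbb EX)^4\le3(\operatorname{Var}X)^2+4\tau_j^2\operatorname{Var}X\le7(\mathbb EX^2)^2,$$
and so $\mathbb EX^4\le64(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives $\mathbb P[v\in Y_j]\ge(3/4)^2/64>1/120$. Thus
$$\Pi\le120\,\mathbb E\sum_j\|P_{Y_j}f_j\|_2^2. \tag{18}$$

*(c) Size and complexity of the sets.* By (6),
$$\mathbb E\|F_j\|_2^2\le a_{j-g}^2+\|f_{j-g}\|_A^2/n_2\le2a_{j-g}^2/\lambda.$$
Parseval gives $|Y_j|\le36\tau_j^{-2}\|F_j\|_2^2$. Using (7), we obtain
$$\mathbb E\sum_j4^{-j}|Y_j|\le\frac{72\|f\|_2^2}{\eta^2\lambda}\le r^5. \tag{19}$$
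Next, (6) and (8) give
$$\sum_j2^{-j}\|\phi_j\|_A\le2^{1-g}\sum_{k\ge0}2^{-k}U_{j_0-g-k}\le C2^{-7g/8}U,\qquad\sum_j2^{-j}\|f_{j-g}\|_A\le2\cdot2^{-7g/8}U.$$
Since $\lambda U=10$ and $4^{-j_0}\le r^{-6}$, the definitions of $n_1$ and $n_2$ yield
$$\sum_j4^{-j}\kappa(Y_j)\le\frac{C2^{-7g/4}}\eta+\frac{C2^{-3g/4}}\eta+\frac Cr. \tag{20}$$

Apply Lemma 3 to every outcome of the second sample, and take expectations. By (18)–(20) and concavity of the logarithm,
$$\Pi\le Cm\Big(\frac{2^{-3g/4}}\eta+\frac{(\ln r)^2}r\Big).$$
Insert this into (17) and use $m<U/M$:
$$|B_g(\theta)|\le CU\Big(\eta2^{g/16}+\frac{2^{-5g/16}}{\sqrt{M\eta}}+\frac{2^{g/16}\ln r}{\sqrt r}\Big).$$
The first two terms in parentheses both equal $M^{-1/3}2^{-3g/16}$. Since $2^{g/16}\le2r^{1/8}$, the third is at most $r^{-1/3}$. This proves (13).

*Step 4: Conclusion.* By (10), (11) and (13),
$$2\ge5-CM^{-1/3}-Cr^{-1/4}(\ln r)^{3/2}-C(D+1)r^{-1/3}.$$
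Fix $M$ so that $CM^{-1/3}\le1$. For large $r$ the inequality is false. Hence $U_J\le Mm$. □

#### 4.2.4 The Optimal Variance

**Theorem 3.** *Let $N=2^r$, $d\le0.9N$, $0<\varepsilon\le4$ and $1\le l\le\min\{d/2,N^{0.9}\}$. Then*
$$c\,\frac{l\min\{l,m\}}{\varepsilon^2}\le V_\varepsilon(N,d,l)\le C\,\frac{l\min\{l,m\ln(2m)\}}{\varepsilon^2}.$$
*If also $l\ge r^{10}$, then*
$$V_\varepsilon(N,d,l)=\Theta\Big(\frac l{\varepsilon^2}\cdot\frac{\ln N}{\ln(N/d)}\Big).$$
*With any good $\Lambda$, SHFO attains these upper bounds at all such lengths simultaneously.*

*Proof.* The lower bounds follow from Theorem 1, because $e^\varepsilon-1\le C\varepsilon$ and $m\le7r$.

For the upper bounds, we have $\gamma\le C/\varepsilon$, so by Lemma 1 it remains to bound (2). Let $f\in X_\Lambda$ with $\|f\|_1=1$. Every coefficient has absolute value at most $1$, so $S_l\le l$. Cauchy–Schwarz and Corollary 1 give $S_l^2\le C_0lm\ln(2m)$.

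Finally, split the coefficients at $r^{-4}$. Corollary 1 and Theorem 2 give
$$\sum_{v\in T}|\hat f(v)|\le r^4\|f\|_2^2+\sqrt{Clm}\le C\sqrt m\,\big(r^{9/2}\ln(2r)+\sqrt l\big).$$
For $l\ge r^{10}$, this is at most $C\sqrt{lm}$. □

### 4.3 Complexity Analysis

On the Sylvester matrix, an SHFO report has $r+1$ bits besides the length. The aggregator processes $n$ reports in $O(n+N\log N)$ operations. With one spare bit, these costs have the same order as those of IHFO. The user does more work, since she solves a linear program with $O(N)$ variables.

Theorem 3 also prices any further accuracy. In its setting, suppose a Hadamard oracle has variance at most $\Delta l/\varepsilon^2$ at some length $l\ge m$, where $\Delta\ge1$. Then $m\le C\Delta$, so
$$N\ge d^{\,1+c/\Delta}.$$
Conversely, $N\ge d^{1+1/\Delta}$ gives $m\le\Delta+1$, and SHFO has variance $O(\Delta l/\varepsilon^2)$ for $l\ge r^{10}$. Reaching the order $l/\varepsilon^2$ of unrestricted oracles at these lengths therefore requires a transform polynomially larger than the item domain.

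## 5 Conclusions

We determined, up to constants, the best variance of unbiased one-row Hadamard oracles for lengths $l\le m$ and $l\ge(\log_2N)^{10}$, within the range of Theorem 3. IHFO is already optimal for the short lengths. For the long ones, spare columns replace one factor $l$ by $\ln N/\ln(N/d)$, and no assignment or randomizer does better. The sharp bound follows from confining the iterated logarithm of the $L_1$–$L_2$ comparison to a few large coefficients.

The results are asymptotic, and we have not optimized the constants or the exponent $10$. For intermediate lengths, a gap of at most $O(\log2m)$ remains.
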